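\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Halve}{\texttt{Halve}}
\newcommand{\Locate}{\texttt{Locate}}
\newcommand{\Anchor}{\texttt{Anchor}}
\newcommand{\ExactVI}{\texttt{ExactVI}}

\begin{document}

\title{Sketched Value Iteration and Faster Algorithms for\\ Solving Markov Decision Processes Exactly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show how to remove the dependence on accuracy from variance reduced value iteration. For a discounted Markov decision process (DMDP) with $|S|$ states, $|A|$ actions, discount factor $\gamma$ and arbitrary real rewards, we compute an \emph{exactly} optimal policy with probability $1-\delta$ in time\footnote{Time counts arithmetic operations. The notation $\tO$ hides factors polylogarithmic in $|S|$, $|A|$, $1/(1-\gamma)$ and $1/\delta$. It hides nothing that depends on the rewards, the transition probabilities or a target accuracy.}
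\[
\tO\left(\frac{|S|^2|A|}{(1-\gamma)^2}+\frac{|S|^{2.529}}{(1-\gamma)^4}\right).
\]
For fixed $\gamma$ this is nearly linear in the size of the input once $|A|\ge|S|^{0.529}$. The best previous bound for fixed $\gamma$ was $\tO(|S|^3|A|+|S|^{\omega+1})$, where $\omega<2.372$ is the exponent of matrix multiplication.

We also give an algorithm for instances with few actions. For fixed $\gamma$ and $|A|$ it finds an optimal policy in time $\tO(|S|^\omega)$, which is the best time known for evaluating a single policy exactly. Both algorithms extend to turn-based stochastic games.

Variance reduced value iteration reads the whole transition table each time it halves its error. We move its reference point to a place where almost all surviving actions are nearly tied, and we find the exceptions with a sketch.
\end{abstract}

\section{Introduction}

A discounted Markov decision process (DMDP) is a tuple $(S,A,P,r,\gamma)$. At each step a controller observes a state in $S$, chooses an action in $A$, collects the reward given by $r$, and moves to a random state according to $P$. A policy $\pi$ fixes an action at every state. Its value vector $v_\pi\in\R^S$ gives, for each starting state, the expected sum of rewards when the reward at time $t\ge0$ is weighted by $\gamma^t$. Some policy maximizes every coordinate at once. We call such a policy optimal and write $v^*$ for its values. A policy is $\epsilon$-optimal if $\|v^*-v_\pi\|_\infty\le\epsilon$. Throughout,
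\[
n=|S|,\qquad m=|S||A|,\qquad H=1/(1-\gamma),
\]
so the transition table has $mn$ entries.

Sidford, Wang, Wu and Ye \cite{SWWY18} proved that, for rewards in $[-M,M]$, an $\epsilon$-optimal policy can be found in time $\tO((mn+mH^3)\log(M/\epsilon))$. Later work has reduced or replaced the term $mH^3$. In all of these bounds the cost $mn$ of reading the table is still multiplied by a power of $\log(M/\epsilon)$.

This factor cannot be removed by choosing $\epsilon$ small enough, because the best and second best policies may be arbitrarily close in value. An instance can contain decisions at $n$ unrelated numerical scales. The fastest exact algorithms, due to Graur, Sidford and Tu \cite{GST26}, pay for $\tO(n)$ passes over the table and $\tO(n)$ policy evaluations. In this paper we ask whether the extra factor of $n$ is needed, and we show that for moderate horizons it is not.

\subsection{Our Results}

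Our main result (Theorem~\ref{thm:main}) is a randomized algorithm that returns an optimal policy with probability $1-\delta$ in time
\[
\tO\left(mnH^2+\min\{n^{2.529}H^4,\ n^3H^2\}\right).
\]
The bound $\tO((mn+n^3)H^2)$ does not use fast matrix multiplication. For fixed $\gamma$ and $|A|\ge n^{0.529}$ the running time is $\tO(mn)$. In this regime the main theorem of \cite{SWWY18} therefore holds with $\epsilon=0$ and without the factor $\log(M/\epsilon)$. The bound is then optimal up to logarithms, since $\Omega(mn)$ time is necessary \cite{CW17}.

Our second result (Theorem~\ref{thm:few}) has the same guarantee and running time
\[
\tO\left(m^\omega H^2+m^2H^4\right).
\]
For fixed $\gamma$, the two results improve on \cite{GST26} by a factor of $n$, up to logarithms, when $|A|$ is polylogarithmic or at least $n^{0.529}$. At the current value of $\omega$ they improve on it by at least $n^{0.84}$ for every $|A|$. Theorem~\ref{thm:games} extends both results to turn-based stochastic games, at the cost of at most one more factor of $H$.

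The results have two limits. First, $H^2$ multiplies our leading term, whereas the horizon term in \cite{SWWY18} is additive. We therefore do not speed up the computation of policies of inverse polynomial accuracy, and for very long horizons \cite{GST26} remains faster. Second, we count operations on real numbers and make no claim about bit complexity.

\subsection{Approach Overview}

The \emph{gap} of a state-action pair at a vector $v$ is the amount by which its one-step return falls short of the entry of $v$ at its state. The optimal actions are those with gap zero at $v^*$. Suppose we know all the gaps at some point near $v^*$. Then sampling halves our error in time $\tO(mH^2)$. This is the variance reduction of \cite{SWWY18}. As in \cite{Ye05,GST26}, we discard pairs that are shown to be suboptimal and then jump to the next scale at which anything happens. We arrange that only $\tO(n)$ halvings occur. The difficulty is to supply the gaps for each halving in time about $m$ instead of $mn$.

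A pair whose optimal gap is visible at the current scale is about to be discarded. So on an average scale only $\tO(m/n)$ of the surviving pairs have a visible gap at $v^*$, and a heavy hitter sketch could list them in time $\tO(n)$ each. We do not know $v^*$, however, and a point that is merely close to it will not do: one wrong action at a frequently visited state can make every gap visible. We therefore compute a special reference point, which we call an \emph{anchor}. It is a least squares fit that tries to tie a uniform sample of the surviving pairs together with one random policy. The rows of any policy bound the leverage of every other row, which is why a uniform sample suffices. The least squares problem changes by only $\tO(nH^2)$ rows in the whole run, so we can maintain its solution.

When there are few actions we avoid computing the anchor at all. Its gaps are the projection of a known vector onto a subspace that shrinks as pairs are discarded. We estimate the projection from Gaussian vectors in this subspace, and we produce these vectors by block elimination.

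\section{Previous Work}

\paragraph{Approximate Methods for MDP}
Value iteration takes $\tO(mnH)$ time per bit of accuracy. After \cite{SWWY18}, Jin, Karmarkar, Sidford and Wang lowered the additive term $mH^3$ to $mH^2$ \cite{JKSW24} and then to $m\sqrt n H$ \cite{JKSW25}. We use \cite{JKSW24} as a subroutine. Dyadic forms of variance reduction have since given optimal model-free sample complexity \cite{MF26}. The interior point method of van den Brand et al.\ \cite{BLL21} has only logarithmic dependence on $H$.

\paragraph{Exact Methods for MDP}
Ye gave a strongly polynomial algorithm for fixed $\gamma$ \cite{Ye05} and later showed that policy iteration is also one \cite{Ye11}. The analysis of policy iteration was sharpened and extended to games in \cite{HMZ13,Sch13}. Closest to this paper is \cite{GST26}. It repeatedly evaluates a random policy, shifts the rewards by its values, solves the shifted problem approximately and discards actions. Our outer loop follows that scheme, and the use of a random policy to obtain $\tO(n)$ rounds is theirs. Reducing exact to approximate linear programming goes back to Tardos \cite{Tar86}, and using least squares to cross scales to Vavasis and Ye \cite{VY96}. A recent preprint gives a strongly polynomial algorithm for all linear programs \cite{OAI26}. It needs no assumption on $\gamma$, but the bounds known for its search procedure have very high degree (see \cite{LXF26}).

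\paragraph{Data Structures}
Tracking slacks with heavy hitter sketches is an idea of van den Brand, Lee, Sidford and Song \cite{BLSS20}. There it relies on the stability of the central path. Our lazy maintenance of inverses follows Sankowski \cite{San04}, and the sparse rows that we feed to it come from Maurey's empirical method.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Method & Time, up to $\tO$ & Exact & Reference\\ \hline
Variance reduced value iteration & $mn+mH^3$ & no & \cite{SWWY18}\\
Truncation and sample reuse & $mn+m\min\{H^2,\sqrt nH\}$ & no & \cite{JKSW24,JKSW25}\\
Interior point method & $mn+n^{2.5}$ & no & \cite{BLL21}\\ \hline
Combinatorial interior point & $m^4$ & yes & \cite{Ye05}\\
Policy iteration & $(mn^\omega+m^2n)H$ & yes & \cite{Sch13}\\
Random policies, sampling & $mn^2+n^{\omega+1}+mn^{1.5}H$ & yes & \cite{GST26}\\
Random policies, interior point & $\min\{mn^2+n^{3.5},\ nm^\omega\}$ & yes & \cite{GST26}\\ \hline
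Least squares anchors & $mnH^2+\min\{n^{2.529}H^4,n^3H^2\}$ & yes & This paper\\
Gaussian anchors & $m^\omega H^2+m^2H^4$ & yes & This paper\\ \hline
\end{tabular}
\caption{\textbf{Running Times for DMDPs}. The bounds for inexact methods must be multiplied by a power of $\log(M/\epsilon)$.}
\label{tab}
\end{table}

\paragraph{Summary}
Table~\ref{tab} collects these bounds. Ours are polynomially faster than all the earlier exact bounds for every $|A|$ when $H\le n^{0.2}$. For $|A|\ge n$ they are polynomially faster when $H\le n^{1/2-\Omega(1)}$.

\section{Preliminaries}

Arithmetic, comparisons, square roots and draws of uniform or Gaussian real numbers take unit time. After $O(mn)$ preprocessing we can sample a transition in $O(\log n)$ time. We take $\omega>2$ to be a constant such that $n\times n$ matrices can be multiplied in time $O(n^\omega)$.

We assume $m\ge2$, put $\ell=\log(mH/\delta)$, and let $c$ be a large absolute constant. An event holds \emph{with high probability} if it fails with probability at most $e^{-c'\ell}$, where $c'$ can be made any constant by enlarging $c$. We use $\mathrm{poly}(m,\log H)$ such events, so all of them hold with probability $1-\delta$. A run that exceeds its time bound is stopped.

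The letter $a$ denotes a state-action pair, with state $s(a)$, reward $r_a$ and transition vector $p_a\in\R^S$.

\begin{definition}[Gaps]
Let $b_a=e_{s(a)}-\gamma p_a$, so that $\|b_a\|_1\le2$. The \emph{gap} of $a$ at $v$ is $g_a(v)=b_a^\top v-r_a$, and $g^*=g(v^*)$. We view a policy $\pi$ as a set of $n$ pairs and write $B_\pi$ for the matrix with rows $b_a^\top$, $a\in\pi$.
\end{definition}

The vector $v_\pi$ is the point at which all the gaps of $\pi$ vanish. Call a vector indexed by pairs \emph{complementary} if it is nonnegative and has a zero entry at every state. Bellman's equation says that $v^*$ is the unique point whose gaps are complementary. A policy is optimal if $g^*$ vanishes on it.

\begin{definition}[Level Sets and Estimates]
A \emph{level set} is a set $R=\{a:g^*_a\le\theta\}$ with $\theta\ge0$. A \emph{$\Delta$-estimate} on $R$ is a vector $z\in\R^R$ with $0\le z_a\le g^*_a\le z_a+\Delta$ for all $a\in R$.
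\end{definition}

There are at most $m$ level sets, and they depend only on the input. Restricting the DMDP to a level set does not change $v^*$. Every estimate is complementary.

\subsection{Value Iteration Facts}

The next two standard facts are proved in Appendix~\ref{app}.

\begin{lemma}[Policy Bound]\label{lem:policy}
If $P'$ is a stochastic matrix and $B=I-\gamma P'$, then each row of $B^{-1}$ has $\ell_1$ norm at most $H$. Hence $\|x\|_\infty\le H\|Bx\|_\infty$ for all $x$.
\end{lemma}

\begin{lemma}[Residual Bound]\label{lem:resid}
In any DMDP, with action sets that may vary by state, every $v$ and every complementary $z$ satisfy $\|v-v^*\|_\infty\le H\|g(v)-z\|_\infty$.
\end{lemma}

We also use the following published results.

\begin{theorem}[{\cite[Theorem 1.2]{JKSW24}}]\label{thm:jksw}
Given a DMDP with $m$ pairs, $N$ nonzero transition probabilities and rewards in $[0,1]$, one can compute $v$ with $\|v-v^*\|_\infty\le\epsilon$ with probability $1-\delta$ in time $\tO((N+mH^2)\,\mathrm{polylog}(1/\epsilon))$.
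\end{theorem}

\begin{theorem}[\cite{LU18}]\label{thm:rect}
Let $K=\lceil n^{0.529}\rceil$. A matrix product whose three dimensions are $n,n,K$ in any order can be computed in time $O(nK^2)$.
\end{theorem}

\begin{theorem}[Matrix Chernoff Bound \cite{Tro12}]\label{thm:chernoff}
Let $X_i$ be independent $n\times n$ matrices with $0\preceq X_i\preceq\beta I$ and $\sum_i\E X_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-ne^{-1/(8\beta)}$.
\end{theorem}

\section{DMDP Algorithms}\label{sec:alg}

This section is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:halve} gives $\Halve$, which turns approximate gaps at a point near $v^*$ into a better estimate.
\item Section~\ref{sec:outer} gives the outer loop $\ExactVI$. It calls two further routines, $\Locate$ and $\Anchor$.
\item Sections~\ref{sec:random} to~\ref{sec:anchor} implement these routines with sketches and least squares.
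\item Section~\ref{sec:linalg} maintains the linear systems involved and proves the main theorem.
\item Section~\ref{sec:few} gives a second implementation, for instances with few actions.
\end{itemize}

\subsection{Halving the Error by Sampling}\label{sec:halve}

At scale $\Delta>0$ we always write $\eta=\Delta/(32H)$.

\begin{definition}[Anchor]
A \emph{reading} at scale $\Delta$ on a level set $R$ consists of $\tilde g\in\R^R$ and $D\in[\Delta,3Hm\Delta]$ such that some point $v$ satisfies $\|v-v^*\|_\infty\le D$ and $|\tilde g_a-g_a(v)|\le\eta$ for all $a\in R$. We call $v$ the \emph{anchor} of the reading.
\end{definition}

\begin{algorithm}[H]
\caption{Sampled Correction: $\Halve(R,\tilde g,D,\Delta)$}
\begin{algorithmic}[1]
\State For $a\in R$ let $\hat p_a$ be the empirical distribution of $\lceil c\ell D^2/\eta^2\rceil$ fresh samples from $p_a$.
\State Form the DMDP on $R$ with transitions $\hat p_a$ and rewards $-\tilde g_a$. Denote its gaps by $\hat g_a(\cdot)$.
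\State Compute $d$ within $H\eta$ in $\ell_\infty$ of its optimal values $\hat d$.
\State \Return $d$ and the vector $z$ with $z_a=\max\{0,\hat g_a(d)-\Delta/4\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Quality and Runtime of $\Halve$]\label{lem:halve}
Given a reading with anchor $v$, with high probability $\Halve$ returns a $\Delta/2$-estimate $z$ and a vector $d$ with $\|v+d-v^*\|_\infty\le\Delta/2$. It takes time $\tO(mH^2D^2/\Delta^2)$.
\end{lemma}

\begin{proof}
The vector $d^*=v^*-v$ is fixed before the samples are drawn, and $\|d^*\|_\infty\le D$. By Hoeffding's inequality, $|(\hat p_a-p_a)^\top d^*|\le\eta$ for all $a$. Since $g^*_a=b_a^\top d^*+g_a(v)$, we get $|\hat g_a(d^*)-g^*_a|\le2\eta$. Apply Lemma~\ref{lem:resid} to the sampled DMDP with the complementary vector $g^*$. It gives $\|d^*-\hat d\|_\infty\le2H\eta$, so $\|d-d^*\|_\infty\le3H\eta\le\Delta/2$. Therefore
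\[
|\hat g_a(d)-g^*_a|\le2\eta+6H\eta\le\Delta/4,
\]
which makes $z$ a $\Delta/2$-estimate.

For the running time, note that $\|\hat d\|_\infty\le2D$, so $|\hat g_a(\hat d)-\tilde g_a|\le4D$. Thus every pair has $\tilde g_a\ge-4D$, and the pairs with $\tilde g_a>4D$ can be ignored in Line~3 without changing $\hat d$. We shift and scale the remaining rewards into $[0,1]$ and apply Theorem~\ref{thm:jksw} with $\epsilon=H\eta/(8D)=\Omega(1/(Hm))$ and $N=\tO(mH^2D^2/\Delta^2)$.
\end{proof}

\subsection{From Halving to an Exact Solution}\label{sec:outer}

The outer loop is analyzed with weights $\lambda_a\ge0$ of total $\Lambda\ge1$, which each implementation will choose. We require the following of the two subroutines whenever $R$ is a level set.
\begin{itemize}
\item $\Locate(R)$ returns $\Delta_0\ge0$ and a $\Delta_0$-estimate. If $\Delta_0>0$, the pairs of $R$ with $g^*_a\ge\Delta_0/(96H^2\sqrt m)$ have total weight at least $1$.
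\item $\Anchor(R,z,\Delta)$ receives a $\Delta$-estimate and returns a reading at scale $\Delta$.
\end{itemize}
The cost of a call to $\Anchor$ will be proportional to its \emph{load}
\begin{equation}\label{eq:load}
k=1+\sum_{a\in R}\lambda_a\min\{1,(g^*_a/\Delta)^2\}.
\end{equation}
The algorithm does not need to know the weights or the loads.

\begin{algorithm}[H]
\caption{Exact Value Iteration: $\ExactVI$}
\begin{algorithmic}[1]
\State Let $R$ be the set of all pairs, $\Delta=\infty$ and $L=\lceil\log_2(200H^2m^2)\rceil$.
\Loop \Comment{one phase}
\State $(z_0,\Delta_0)\gets\Locate(R)$
\If{$\Delta_0=0$} \Return a policy contained in $R$ on which $z_0$ vanishes \EndIf
\If{$\Delta_0<\Delta$} $(z,\Delta)\gets(z_0,\Delta_0)$ \EndIf
\For{$L$ rounds}
\State $(\tilde g,D)\gets\Anchor(R,z,\Delta)$
\State $(d,z)\gets\Halve(R,\tilde g,D,\Delta)$ and $\Delta\gets\Delta/2$
\EndFor
\State Choose $\theta\in\{0,\Delta,\dots,m\Delta\}$ such that no $z_a$ lies in $(\theta,\theta+\Delta]$.
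\State $R\gets\{a\in R:z_a\le\theta\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Quality and Total Load of $\ExactVI$]\label{lem:outer}
Suppose all calls succeed. Then $R$ is always a level set, and $\ExactVI$ returns an optimal policy after at most $\min\{m,\Lambda\}+1$ phases. The loads of all calls to $\Anchor$ sum to $O(L\Lambda)$.
\end{lemma}

\begin{proof}
The threshold $\theta$ exists because there are $m+1$ disjoint intervals and at most $m$ entries. It can be found by sorting. A retained pair has $g^*_a\le\theta+\Delta$, and a discarded pair has $g^*_a\ge z_a>\theta+\Delta$. So $R$ remains a level set, and every pair with $g^*_a>(m+1)\Delta$ is discarded. At the end of a phase,
\[
(m+1)\Delta\le2m\Delta_02^{-L}<\Delta_0/(96H^2\sqrt m).
\]
Each completed phase therefore discards pairs of total weight at least $1$, which bounds the number of phases. A $0$-estimate equals $g^*$, so the output is optimal.

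The scales of successive calls to $\Anchor$ fall by a factor of at least $2$. Fix a pair $a$. Over the calls with $\Delta\ge g^*_a$, the terms $(g^*_a/\Delta)^2$ sum to at most $4/3$. After $L$ calls with $\Delta<g^*_a$, the scale is below $g^*_a/(m+1)$, and $a$ is discarded within $L$ further calls. So $a$ contributes at most $(2L+2)\lambda_a$ in total. The constant terms in \eqref{eq:load} contribute at most $L\Lambda$.
\end{proof}

It matters that $R$ is always one of at most $m$ sets fixed by the input. We can make our random choices once and take a union bound over these sets, even though the run adapts to those choices.

\subsection{Random Policies and Uniform Samples}\label{sec:random}

For the first implementation we make three independent random choices.
\begin{itemize}
\item We order the pairs uniformly at random. The policy $\pi(R)$ takes the first pair of $R$ at each state. Let $F$ be the union of $\pi(R)$ over all level sets $R$.
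\item We put each pair in a set $U$ independently with probability $\alpha=\min\{1,cnH^2\ell/m\}$. Let $w=n/(\alpha m)$. Then $1/w\le cH^2\ell$.
\item Each pair has a \emph{surrogate} $\tilde b_a=e_{s(a)}-\gamma\tilde p_a$. Here $\tilde p_a$ is the empirical distribution of $\lceil cKH^2\ell\rceil$ samples from $p_a$, with $K$ as in Theorem~\ref{thm:rect}. A surrogate is drawn only when it is first needed.
\end{itemize}
The weights are $\lambda_a=n/m+w\,\mathbf 1[a\in U]+\mathbf 1[a\in F]$. For a level set $R$ we abbreviate $\pi=\pi(R)$. We let $C$ be the matrix that stacks the rows $\sqrt w\,b_a^\top$, for $a\in U\cap R$, on top of $B_\pi$.

\begin{lemma}[Sample Concentration]\label{lem:random}
With high probability the following hold for all level sets $R$, all pairs $a$ and all $x\in\R^S$.
\begin{enumerate}
\item[(a)] $|F|=O(n\ell)$ and $w|U|\le2n$. Hence $\Lambda=\tO(n)$ and $|U|=\tO(nH^2)$.
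\item[(b)] $\frac nm\sum_{a'\in R}(b_{a'}^\top x)^2\le2\|Cx\|_2^2$.
\item[(c)] $|(\tilde b_a-b_a)^\top x|\le\|B_\pi x\|_2/(3\sqrt K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) List the pairs at each state by increasing $g^*$. A level set that contains the $i$th pair contains the earlier ones. So the $i$th pair can lie in $F$ only if it precedes all of them in the random order. These events are independent and have probability $1/i$. Both claims now follow from Chernoff bounds.

For the other parts, condition on the order and fix a level set. We take a union bound over level sets and pairs at the end.

(b) The claim is immediate if $\alpha=1$. Otherwise $w=1/(cH^2\ell)$. Let
\[
Y=\E[C^\top C]=\frac nm\sum_{a\in R}b_ab_a^\top+B_\pi^\top B_\pi.
\]
By Lemma~\ref{lem:policy}, $|b_a^\top x|\le2H\|B_\pi x\|_2$. Hence $w\,b_ab_a^\top\preceq\frac4{c\ell}Y$. Split the deterministic term $B_\pi^\top B_\pi$ into equal pieces obeying the same bound, conjugate by $Y^{-1/2}$, and apply Theorem~\ref{thm:chernoff}. This gives $C^\top C\succeq Y/2$.

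(c) The vector $B_\pi^{-\top}\tilde p_a$ is an average of $q\ge cKH^2\ell$ independent random rows of $B_\pi^{-1}$. Each has Euclidean norm at most $H$, and their mean is $B_\pi^{-\top}p_a$. So $\|B_\pi^{-\top}(\tilde p_a-p_a)\|_2$ has expectation at most $H/\sqrt q$, and changing one sample changes it by at most $2H/q$. By McDiarmid's inequality it is at most $1/(3\sqrt K)$ with high probability. The claim follows from Cauchy--Schwarz.
\end{proof}

We assume these events through Section~\ref{sec:linalg}.

\subsection{Finding Large Gaps}\label{sec:tree}

A \emph{sketch tree} is a binary tree of depth $h=\lceil\log_2m\rceil$ whose leaves are the pairs. We identify a node with its set of leaves. Each pair $a$ receives an independent Gaussian vector $\phi_a$ of dimension $\lceil c\ell\rceil$. Node $I$ stores $\sum_{a\in I\cap R}\phi_ab_a^\top$ and $\sum_{a\in I\cap R}\phi_ar_a$. Building the tree takes time $\tO(mn)$, and removing a pair from $R$ takes time $\tO(n)$.

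Given $v$, let $N(I)=(\sum_{a\in I\cap R}g_a(v)^2)^{1/2}$. In time $\tO(n)$ we can compute $\sum_{a\in I\cap R}\phi_ag_a(v)$. Let $\hat N(I)$ be its norm, multiplied by $\frac32\lceil c\ell\rceil^{-1/2}$. Call the tree \emph{accurate} at $(R,v)$ if
\[
N(I)\le\hat N(I)\le2N(I)\qquad\text{for all nodes }I.
\]
By concentration of $\chi^2$ variables, this holds with high probability for any $(R,v)$ chosen independently of the tree.

\begin{lemma}[Listing]\label{lem:list}
If the tree is accurate at $(R,v)$, we can list exactly the pairs $a\in R$ with $|g_a(v)|\ge\eta$, together with their gaps, in time $\tO\big(n+n\sum_{a\in R}\min\{1,g_a(v)^2/\eta^2\}\big)$.
\end{lemma}

\begin{proof}
Start at the root and expand each node reached that has $\hat N(I)\ge\eta$. At each leaf reached, evaluate the gap exactly. No wanted pair is missed. An expanded node has $N(I)\ge\eta/2$, so its pairs contribute at least $1/4$ to the sum in the statement. Nodes of equal depth are disjoint, which bounds the number of expansions.
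\end{proof}

We keep two independent trees, one for $\Locate$ and one for $\Anchor$. In this implementation every $\Delta$-estimate is accompanied by an explicit \emph{center} $u$ with $\|u-v^*\|_\infty\le\Delta$. $\Locate$ supplies a center. $\Anchor$ computes its anchor $v$ explicitly, and by Lemma~\ref{lem:halve} the next center can be taken to be $v+d$.

\begin{algorithm}[H]
\caption{Jump to the Next Scale: $\Locate(R)$}
\begin{algorithmic}[1]
\State Let $v=v_{\pi(R)}$. Let the frontier consist of the root of the first tree.
\For{$\lceil m/n\rceil(h+1)$ steps, or until the frontier is empty}
\State Remove the frontier node with the largest $\hat N$.
\State If it is internal, insert its children. If it is a leaf $a\in R$, mark $a$ and compute $g_a(v)$.
\EndFor
\State Let $\tau$ be the largest $\hat N$ in the frontier, or $0$ if the frontier is empty.
\State Let $\nu$ be the maximum of $\tau$ and the numbers $-g_a(v)$ for marked $a$.
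\State Let $y_a=\max\{0,g_a(v)\}$ for marked $a$, and $y_a=0$ for the other $a\in R$.
\State \Return $\Delta_0=6H\nu$, the estimate $\max\{0,y-3H\nu\mathbf 1\}$, and the center $v$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Quality and Runtime of $\Locate$]\label{lem:locate}
With high probability, $\Locate$ meets its specification on every level set and returns a valid center. Given $v_{\pi(R)}$, it takes time $\tO(m)$.
\end{lemma}

\begin{proof}
There are at most $m$ possible queries $(R,v_{\pi(R)})$, and they do not depend on the tree. So we may assume the tree is accurate at all of them. There are $\tO(m/n)$ steps of cost $\tO(n)$.

Each unmarked pair of $R$ lies under a frontier node, so it has $|g_a(v)|\le\tau$. Hence $|g_a(v)-y_a|\le\nu$ on all of $R$. The vector $y$ is complementary because it vanishes on $\pi$. Lemma~\ref{lem:resid} gives $\|v-v^*\|_\infty\le H\nu$, and so $|g^*_a-y_a|\le3H\nu$. Thus the estimate and the center are valid.

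Now let $\nu>0$ and put $\sigma=\nu/(16H\sqrt m)=\Delta_0/(96H^2\sqrt m)$. If some $a\in\pi$ has $g^*_a\ge\sigma$ we are done, since $\lambda_a\ge1$. Otherwise Lemma~\ref{lem:policy} gives $\|v-v^*\|_\infty<H\sigma$, and so
\begin{equation}\label{eq:close}
|g_a(v)-g^*_a|<\nu/(8\sqrt m)\qquad\text{for all }a.
\end{equation}
In particular no gap at $v$ equals $-\nu$, so $\nu=\tau$.

The final frontier contains a node with $N\ge\tau/2$. At every earlier step, this node or one of its ancestors was in the frontier. So every removed node had $\hat N\ge\tau/2$ and hence $N\ge\tau/4$. At least $\lceil m/n\rceil$ of the removed nodes have the same depth and are therefore disjoint. Each of them contains a pair of $R$ with $|g_a(v)|\ge\nu/(4\sqrt m)$. By \eqref{eq:close} these pairs have $g^*_a\ge\sigma$, and each has weight at least $n/m$.
\end{proof}

\subsection{Anchors from Least Squares}\label{sec:anchor}

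To speed up the linear algebra we work with a matrix $\tilde C$. It is obtained from $C$ by replacing at most $K$ of the rows of $B_\pi$ with their surrogates. Section~\ref{sec:linalg} specifies which rows, and the analysis here holds for any choice. Lemma~\ref{lem:random}(c) gives $\|(\tilde C-C)x\|_2\le\frac13\|Cx\|_2$. The policy block of $\tilde C$ still has the form required by Lemma~\ref{lem:policy}. Let $G=\tilde C^\top\tilde C$ and $\|x\|_G=\|\tilde Cx\|_2$. Then
\begin{equation}\label{eq:norms}
\|Cx\|_2\le\tfrac32\|x\|_G,\qquad\|(\tilde C-C)x\|_2\le\tfrac12\|x\|_G,\qquad\|x\|_\infty\le H\|x\|_G.
\end{equation}
For a vector $y$ indexed by pairs, let $[y]$ stack the entries $\sqrt w\,y_a$ for $a\in U\cap R$ on top of the entries $y_a$ for $a\in\pi$. In this notation $Cv=[r+g(v)]$.

\begin{algorithm}[H]
\caption{Least Squares Anchor: $\Anchor(R,z,\Delta)$}
\begin{algorithmic}[1]
\Require A $\Delta$-estimate $z$ with center $u$.
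\State Let $z'_a=z_a$ if $z_a\ge\Delta$ and $z'_a=0$ otherwise. Let $v=u$.
\For{$\lceil\log_2(4n)\rceil$ steps}
\State $v\gets G^{-1}\tilde C^\top\big([r+z']+(\tilde C-C)v\big)$ \Comment{fit}
\EndFor
\While{some state $j$ has $|v_j-u_j|>2\Delta$}
\State Let $t$ be the point of $[u_j-\Delta,u_j+\Delta]$ nearest to $v_j$.
\State $v\gets v-\frac{v_j-t}{(G^{-1})_{jj}}\,G^{-1}e_j$ \Comment{projection}
\EndWhile
\State Use the second tree to list the pairs of $R$ with $|g_a(v)|\ge\eta$.
\State \Return $D=3\Delta$ and $\tilde g$, where $\tilde g_a=g_a(v)$ for listed pairs and $\tilde g_a=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Quality of $\Anchor$]\label{lem:anchor}
Consider a call of load $k$. It makes at most $25kH^2$ projections, and $[z']$ has $\tO(kH^2)$ nonzero entries. If the second tree is accurate at the final point $v$, then the output is a reading with anchor $v$ and the listing takes time $\tO(kmH^2)$.
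\end{lemma}

\begin{proof}
If $z'_a\ne0$ then $g^*_a\ge\Delta$. So by \eqref{eq:load}, $[z']$ has at most $k/w+k$ nonzero entries. Also $0\le g^*_a-z'_a\le\min\{g^*_a,2\Delta\}$, which gives $\|[z'-g^*]\|_2\le2\sqrt k\Delta$.

We have $\tilde Cv^*=[r+g^*]+(\tilde C-C)v^*$. If a fit takes $v$ to $v'$, then $\tilde C(v'-v^*)$ is therefore the orthogonal projection of
\[
[z'-g^*]+(\tilde C-C)(v-v^*)
\]
onto the range of $\tilde C$. By \eqref{eq:norms}, $\|v'-v^*\|_G\le2\sqrt k\Delta+\frac12\|v-v^*\|_G$. Initially $\|u-v^*\|_G^2\le(w|U|+n)(2\Delta)^2\le12n\Delta^2$. So after the fits,
\begin{equation}\label{eq:fit}
\|v-v^*\|_G\le4\sqrt k\Delta+\Delta\le5\sqrt k\Delta.
\end{equation}

A projection moves $v$ to the nearest point, in the norm $\|\cdot\|_G$, of the slab $\{x:|x_j-u_j|\le\Delta\}$. This slab is convex and contains $v^*$. The step changes coordinate $j$ by more than $\Delta$, so its length is more than $\Delta/H$ by \eqref{eq:norms}. Hence $\|v-v^*\|_G^2$ falls by at least $\Delta^2/H^2$. There are at most $25kH^2$ such steps, and \eqref{eq:fit} still holds after them. At the end $\|v-v^*\|_\infty\le3\Delta$, so the output is a reading.

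Finally, $g_a(v)=g^*_a+b_a^\top(v-v^*)$ and $\lambda_a\ge n/m$. Using Lemma~\ref{lem:random}(b), \eqref{eq:norms} and \eqref{eq:fit},
\[
\sum_{a\in R}\min\Big\{1,\frac{g_a(v)^2}{\eta^2}\Big\}
\le\frac{2\Delta^2}{\eta^2}\sum_{a\in R}\min\Big\{1,\frac{(g^*_a)^2}{\Delta^2}\Big\}+\frac2{\eta^2}\sum_{a\in R}\big(b_a^\top(v-v^*)\big)^2
=O\Big(\frac mnkH^2\Big).
\]
Lemma~\ref{lem:list} gives the listing time.
\end{proof}

\subsection{Exact Policies in Nearly Linear Time}\label{sec:linalg}

It remains to pay for $v_\pi$, the fits and the projections. Call the insertion or removal of a row of $C$ a \emph{change}. A pair that enters the policy stays there until it is discarded. So the whole run has at most $|U|+2|F|=\tO(nH^2)$ changes, and at most $|F|=\tO(n)$ of them are insertions.

\begin{lemma}[Runtime of the Linear Algebra]\label{lem:linalg}
In a successful run, all the vectors $v_\pi$, all fits and all projections can be computed in total time $\tO(n^3H^2)$. They can also be computed in total time $\tO(n^2KH^4)$.
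\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:outer}, \ref{lem:random} and~\ref{lem:anchor}, there are $\tO(n)$ phases, $\tO(n)$ fits and $\tO(nH^2)$ projections. The vectors $[z']$ in all the fits have $\tO(nH^2)$ nonzero entries in total.

A change is a rank one update of $G$, and a switch of the action at state $j$ adds a matrix $e_jy^\top$ to $B_\pi$. We always process insertions before removals. Then every intermediate $G$ includes the rows of a full policy and is invertible. We use the Sherman--Morrison formula
\begin{equation}\label{eq:sm}
(X+xy^\top)^{-1}=\Big(I-\frac{fy^\top}{1+y^\top f}\Big)X^{-1},\qquad f=X^{-1}x.
\end{equation}

For the first bound, take $\tilde C=C$ and maintain $G^{-1}$, $B_\pi^{-1}$ and $C^\top[r]$ explicitly. Initialization takes time $\tO(n^3H^2)$. Each change, fit, projection and evaluation of $v_\pi$ takes time $O(n^2)$, plus $O(n)$ per nonzero entry of $[z']$.

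For the second bound we rebuild periodically. Let $G_0=C^\top C$ and $B_0=B_\pi$ be the matrices at the last rebuild. We store $G_0^{-1}$, $B_0^{-1}$, and $G_0^{-1}b_a$ for every row present at that time. Initialization takes time $\tO(n^\omega H^2)$. The rows inserted since the last rebuild are the ones that $\tilde C$ replaces with surrogates. If the changes at the end of a phase bring the number since the last rebuild above $K$, we rebuild. Otherwise we process them lazily.

\emph{Lazy operations.} When a row is inserted, we compute $G_0^{-1}\tilde b_a$ as a combination of $\tO(KH^2)$ columns of $G_0^{-1}$. Over all insertions this costs $\tO(n^2KH^2)$. We then know the image under $G_0^{-1}$ of every row of $\tilde C$. This lets us maintain $G_0^{-1}\tilde C^\top[r]$ in time $O(n)$ per change. We maintain $B_0^{-1}(r_a)_{a\in\pi}$ in the same way.

We keep the at most $K$ factors from \eqref{eq:sm} unexpanded. They turn $G_0^{-1}x$ into $G^{-1}x$, and $B_0^{-1}x$ into $B_\pi^{-1}x$, in time $O(nK)$. So a new factor, a column $G^{-1}e_j$, or the vector $v_\pi$ costs $O(nK)$. The vector $(\tilde C-C)v$ has at most $K$ nonzero entries. A fit therefore costs $O(nK)$, plus $O(n)$ per nonzero entry of $[z']$. The total is $\tO(n^2KH^2)$.

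\emph{Rebuilds.} Starting from $G_0$ and $B_0$, we apply the net changes using the true rows, in batches of at most $K$. For each batch we use the Woodbury identity
\[
(X+YZ^\top)^{-1}W=X^{-1}W-X^{-1}Y(I+Z^\top X^{-1}Y)^{-1}Z^\top X^{-1}W.
\]
The columns of $W$ are the unit vectors and, when updating $G_0$, the vectors $b_a$ of the rows present. The product $X^{-1}W$ is already stored, except for the newly inserted rows, whose images are read from $X^{-1}Y$. As $W$ has $\tO(nH^2)$ columns, a batch needs $\tO(H^2)$ products of the kind in Theorem~\ref{thm:rect} and $O(nK^2)$ other work. It costs $\tO(nK^2H^2)$. Every rebuild accounts for more than $K$ changes, so there are $\tO(nH^2/K)$ batches. The total is $\tO(n^2KH^4)$.
\end{proof}

\begin{theorem}[Exact Policy Computation]\label{thm:main}
$\ExactVI$ can be implemented to return an optimal policy of any DMDP with probability $1-\delta$ in time
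\[
\tO\left(\frac{|S|^2|A|}{(1-\gamma)^2}+\min\left\{\frac{|S|^{2.529}}{(1-\gamma)^4},\ \frac{|S|^3}{(1-\gamma)^2}\right\}\right).
\]
\end{theorem}

\begin{proof}
First consider an ideal run, in which $\Anchor$ produces its list by evaluating every gap. By Lemmas~\ref{lem:halve}, \ref{lem:outer}, \ref{lem:random}, \ref{lem:locate} and~\ref{lem:anchor}, with high probability this run returns an optimal policy after at most $mL$ calls to $\Anchor$, of total load $\tO(n)$.

The ideal run is independent of the second tree. So with high probability that tree is accurate at every point $(R,v)$ where the ideal run makes a list. Lemma~\ref{lem:list} then returns the same lists, and by induction the actual run coincides with the ideal one.

Preprocessing and maintaining the two trees take time $\tO(mn)$. Each of the $\tO(n)$ phases spends $\tO(m)$ on $\Locate$, on choosing $\theta$ and on updating $\pi(R)$. A round of load $k$ spends $\tO(kmH^2)$ on listing. Since $D=3\Delta$, it spends $\tO(mH^2)$ in $\Halve$. These costs sum to $\tO(mnH^2)$. Lemma~\ref{lem:linalg} covers the rest.
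\end{proof}

The output can be checked in time $O(n^\omega+mn)$ by computing $v_\pi$ and testing whether $g(v_\pi)\ge0$. Repeating until the test passes gives a Las Vegas algorithm with the same bound on its expected time.

\subsection{Improved Algorithm for Few Actions}\label{sec:few}

We now implement $\Locate$ and $\Anchor$ without computing anchors or centers. The weights are $\lambda_a=1$, so $\Lambda=m$. Let $B_R$ be the matrix with rows $b_a^\top$ for $a\in R$, and let
\[
W_R=\{x\in\R^R:B_R^\top x=0\},
\]
viewed as a subspace of $\R^m$. Discarding a pair $a$ intersects this subspace with the hyperplane $x_a=0$.

\begin{lemma}[Gaussian Supply]\label{lem:supply}
Consider $T$ adaptively chosen operations. Each one either removes a pair from $R$ or requests a fresh standard Gaussian vector in $W_R$. Suppose $R$ always contains a policy. Then the operations can be served in total time $\tO(m^\omega+Tm^{\omega-1})$.
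\end{lemma}

\begin{proof}
We first show how to restrict samples to a smaller subspace. Let the $q$ columns of $Z$ be independent standard Gaussians in a subspace $W$. Let $J$ be a set of coordinates chosen independently of $Z$, and let $W'=\{x\in W:x_J=0\}$. From the rows $Z_J$ alone, compute a matrix $Q$ with $q-|J|$ orthonormal columns and $Z_JQ=0$. We claim that the columns of $ZQ$ are independent standard Gaussians in $W'$.

Write $Z=Z'+Z''$, where $Z'$ is the orthogonal projection onto $W'$. The two parts are independent. Since $Z_J=Z''_J$, the matrix $Q$ is independent of $Z'$. The columns of $ZQ$ lie in $W'$, so $ZQ=Z'Q$. The claim follows from rotation invariance. We can take $Q$ to be the last $q-|J|$ columns of the orthogonal factor in a QR decomposition of $Z_J^\top$, which takes time $\tO(q^\omega)$ \cite{DDH07}.

For $t$ a power of two, define $q(1)=1$ and $q(t)=2q(t/2)+t/2$. Then $q(t)=O(t\log 2t)$. Given $q(t)$ fresh samples from the current subspace, we serve the next $t$ operations recursively. If $t=1$, we hand over the sample if it is requested. Otherwise we serve the first half using $q(t/2)$ of the samples. The other $q(t/2)+t/2$ samples are independent of everything in the first half. We restrict them by the set $J$ of pairs removed in that half. At least $q(t/2)$ fresh samples remain, and they serve the second half.

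For $t\le2m$, the work outside the two recursive calls is $\tO(mt^{\omega-1})$. A block of $t\in[m,2m]$ operations therefore costs $\tO(m^\omega)$. To start a block, we apply the projection $I-B_R(B_R^\top B_R)^{-1}B_R^\top$ to $q(t)$ standard Gaussians in $\R^R$. This also costs $\tO(m^\omega)$.
\end{proof}

\begin{lemma}[Implicit Anchors]\label{lem:implicit}
Let $R$ be a level set, let $z\in\R^R$ be complementary, and let $y$ be the orthogonal projection of $(g^*_a-z_a)_{a\in R}$ onto $W_R$.
\begin{enumerate}
\item[(a)] Some $v$ has $g(v)=z+y$ on $R$ and $\|v-v^*\|_\infty\le H\|y\|_2$.
\item[(b)] With high probability, $O(\ell)$ Gaussian vectors in $W_R$ yield $\nu$ with $\|y\|_2\le\nu\le2\|y\|_2$. A further $O(\ell(1+\nu^2/\eta^2))$ vectors yield $\tilde y$ with $\|\tilde y-y\|_\infty\le\eta$. Each vector is processed in time $O(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $R$, the vector $g^*-z-y$ is orthogonal to $W_R$, so it equals $B_Rd$ for some $d$. Take $v=v^*-d$ and apply Lemma~\ref{lem:resid}. This proves (a).

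Let $x$ be a standard Gaussian in $W_R$. Since $B_R^\top x=0$, we can compute
\[
\xi=x^\top y=x^\top(g^*-z)=-x^\top(r+z)
\]
without knowing $v^*$. This is a centered Gaussian of variance $\|y\|_2^2$, so a scaled root mean square of $O(\ell)$ copies gives $\nu$. Moreover $\E[\xi x]=y$. Each coordinate $\xi x_a$ is a product of centered Gaussians of variance at most $\nu^2$ and $1$, so it has subexponential norm $O(\nu)$. By Bernstein's inequality, the average of $\xi x$ over the stated number of fresh vectors is within $\eta$ of $y$ in every coordinate.
\end{proof}

\begin{theorem}[Exact Policies in Matrix Multiplication Time]\label{thm:few}
$\ExactVI$ can be implemented to return an optimal policy of any DMDP with probability $1-\delta$ in time
\[
\tO\left(\frac{(|S||A|)^\omega}{(1-\gamma)^2}+\frac{(|S||A|)^2}{(1-\gamma)^4}\right).
\]
\end{theorem}

\begin{proof}
For $\Locate$, apply Lemma~\ref{lem:implicit} with $z=0$ to obtain $\nu$. Return the zero vector and $\Delta_0=3H\nu$. This is a $\Delta_0$-estimate because $g^*_a\le|y_a|+2H\|y\|_2\le3H\nu$ on $R$. Also $\nu\le2\sqrt m\max_{a\in R}g^*_a$. So some pair of $R$ has $g^*_a\ge\Delta_0/(6H\sqrt m)$, and it has weight $1$.

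For $\Anchor$, apply the lemma with the current estimate $z$. Return $\tilde g=z+\tilde y$ and $D=\Delta+H\nu$. Since $0\le g^*_a-z_a\le\min\{g^*_a,\Delta\}$, a call of load $k$ has $\nu\le2\Delta\sqrt{\min\{k,m\}}$. The output is therefore a reading, with $D\le3H\sqrt k\Delta$. The call uses $\tO(kH^2)$ Gaussian vectors, and the following call to $\Halve$ takes time $\tO(kmH^4)$.

By Lemma~\ref{lem:outer} the output is optimal and the total load is $\tO(m)$. So the run makes $\tO(mH^2)$ requests and at most $m$ removals, which cost $\tO(m^\omega H^2)$ by Lemma~\ref{lem:supply}. All other work takes time $\tO(m^2H^4)$.
\end{proof}

\section{Turn-Based Stochastic Games}

In a discounted turn-based stochastic game, each state belongs to a maximizer or to a minimizer. The value $v^*$ is the fixed point of the operator that takes the maximum or the minimum of $r_a+\gamma p_a^\top v$ at each state, according to its owner. Actions that attain these extrema at $v^*$ form optimal strategies for both players \cite{Sha53}. Hansen, Miltersen and Zwick \cite{HMZ13} showed that strategy iteration finds such strategies in $\tO(mH)$ iterations, each of which solves a DMDP exactly. Section~\ref{sec:alg} never used the linear programming formulation of a DMDP, and so it applies to games as well.

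\begin{theorem}[Exact Strategy Computation]\label{thm:games}
Optimal strategies for both players can be computed with probability $1-\delta$ in time $\tO(mnH^3+\min\{n^{2.529}H^4,n^3H^2\})$, and also in time $\tO(m^\omega H^2+m^2H^5)$.
\end{theorem}

\begin{proof}
At the minimizer's states, negate $r_a$, $b_a$, and all sampled versions of $b_a$. Then $v^*$ is again the unique point with complementary gaps, and a policy on which $g^*$ vanishes is a pair of optimal strategies. Lemma~\ref{lem:policy} is unaffected by the signs of rows. The proof of Lemma~\ref{lem:resid} applies as written. In $\Halve$, the sampled problem is the game with the same owners and with rewards $-\tilde g_a$ at the maximizer's states and $\tilde g_a$ at the minimizer's. Its gaps at $0$ are $\tilde g$, as before.

The only step that needs a single player is the use of Theorem~\ref{thm:jksw}. We replace it by $\tO(H)$ steps of ordinary value iteration on the sampled game, starting from $0$. These reach accuracy $H\eta$ because $\|\hat d\|_\infty\le2D$. The cost of $\Halve$ grows by a factor $\tO(H)$, and the rest of the proofs of Theorems~\ref{thm:main} and~\ref{thm:few} is unchanged.
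\end{proof}

\section{Summary and Remarks}

For a fixed discount factor, an exactly optimal policy can be found in nearly linear time when there are many actions, and in about the time of one exact policy evaluation when there are few. The same holds for turn-based games. Two questions remain open here. The first is whether $\tO(mn+n^\omega)$ time suffices for every number of actions. The second is whether the factor $H^2$ can be moved off the leading term, as in \cite{SWWY18}. That would require improving two steps, since both the sampling and the listing pay for estimating gaps to a $1/H$ fraction of the current scale.

\appendix
\section{Value Iteration Facts}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:policy}]
The matrix $B^{-1}=\sum_{t\ge0}(\gamma P')^t$ is nonnegative, and each of its rows sums to $\sum_{t\ge0}\gamma^t=H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resid}]
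Let $T$ be the value operator, $T(v)_s=\max_{a:s(a)=s}(r_a+\gamma p_a^\top v)$. It is a $\gamma$-contraction in $\ell_\infty$ with fixed point $v^*$. At each state $s$ the minimum of $z_a$ is zero, so
\[
|v_s-T(v)_s|=\Big|\min_{a:s(a)=s}g_a(v)\Big|\le\|g(v)-z\|_\infty.
\]
Hence $\|v-v^*\|_\infty\le\|g(v)-z\|_\infty+\gamma\|v-v^*\|_\infty$, and rearranging gives the claim.
\end{proof}

\end{document}
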